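\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{deff}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\fa}{\mathscr F}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\nor}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\limd}{\stackrel{\mathrm d}{\to}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\textsc{The domain of attraction of the normal law\\ for stochastic approximation algorithms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for a one dimensional stochastic approximation algorithm with Lipschitz drift to satisfy a mixing central limit theorem, with an arbitrary norming sequence. The condition is that one explicit integral of the drift diverges and that another varies regularly. The second integral also gives the norming. When the first diverges, the same condition is necessary for ordinary convergence to a normal law. The drift need not be differentiable, and its slope may oscillate around the critical value $1/2$. We apply the criterion to the two classical normings and to nonlinear P\'olya urns.
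\end{abstract}

\tableofcontents

\section{Introduction and preliminaries}\label{intro}

Renlund \cite{Ren} proved a central limit theorem for the following processes. Our aim is to replace his conditions on the drift by one that is both necessary and sufficient.

\begin{deff}[\cite{Ren}]\label{def}
A process $X_n\in[0,1]$, adapted to $\{\fa_n\}$, is a stochastic approximation algorithm if
\[ X_{n+1}-X_n=\gamma_{n+1}[f(X_n)+U_{n+1}], \]
where $\gamma_n$ and $U_n$ are adapted, $n\gamma_n$ lies between two positive constants, and $U_n$, $f(X_n)$ and $n^2\ex_n(\gamma_{n+1}U_{n+1})$ are bounded by constants. Here $\ex_n=\ex(\cdot\,|\fa_n)$.
\end{deff}

Fix $p\in(0,1)$ such that $\Omega_p=\{X_n\to p\}$ has positive probability. Put $Q_n=X_n-p$ and $r_n=|Q_n|+n^{-1/2}$. Except in Theorem \ref{norate} we assume the following.
\begin{itemize}
\item[(A1)] $f$ is Lipschitz on $[p-x_0,p+x_0]$, and $xf(p+x)<0$ for $0<|x|\le x_0$.
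\item[(A2)] There are constants $\gamma,\sigma,C>0$ and $\theta\in(0,1]$ such that a.s.
\[ |n\gamma_{n+1}-\gamma|+\big|\ex_n[(n\gamma_{n+1}U_{n+1})^2]-\sigma^2\big|\le Cr_n^\theta. \]
\end{itemize}
We centre the drift and absorb $\gamma$ into it by writing
\[ b(x)=\gamma f(p+x)=-h(x)\,x. \]

The results of \cite{Ren} are expressed through a sequence $\hat\gamma_n$, which in our notation is $h(Q_{n-1})\,n\gamma_n/\gamma$. If $\hat\gamma_n$ has a limit greater than $1/2$, then $\sqrt n\,Q_n$ is asymptotically normal. If $\hat\gamma_n=1/2+o(1/\ln n)$, then so is $\sqrt{n/\ln n}\,Q_n$. The case where $\hat\gamma_n$ has no limit is left open there.

We prescribe neither the behaviour of $h$ nor the norming. For $0<x\le x_0$ let
\begin{equation}\label{TVN}
T(\pm x)=\int_x^{x_0}\frac{dy}{y\,h(\pm y)},\qquad
V(\pm x)=1+\sigma^2\int_x^{x_0}\frac{e^{-T(\pm y)}}{y^3\,h(\pm y)}\,dy,\qquad N=e^TV .
\end{equation}
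Thus $T(x)$ is the time that $\dot x=b(x)$ takes to reach $x$. Our condition is
\begin{equation}\tag{R}\label{R}
V\text{ is unbounded,}\quad\text{and}\quad \lim_{x\to0}\frac{N(\lambda x)}{N(x)}=\lambda^{-2}\ \text{ for every real }\lambda\ne0 .
\end{equation}
Negative values of $\lambda$ are included, so \eqref{R} also balances the two sides of $p$.

Call a probability measure $\tilde\pr$ \emph{admissible} if $\tilde\pr\ll\pr$ and $\tilde\pr(\Omega_p)=1$. Convergence in distribution refers to $\pr(\cdot\,|\Omega_p)$ unless we say otherwise. It is \emph{mixing}, in the sense of R\'enyi, if it holds with the same limit under every admissible measure. Theorems \ref{clt} and \ref{conv} together say the following.

\begin{quote}
\emph{There are constants $a_n>0$ such that $Q_n/a_n\limd\nor(0,1)$, mixing, if and only if \eqref{R} holds, and then $N(a_n)\sim n$. If $V$ is unbounded, for instance if $h\ge1/2$ near $0$, the word ``mixing'' may be omitted.}
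\end{quote}

Section \ref{lemmas} collects the tools. Section \ref{aclt} reviews earlier work and proves sufficiency, and Section \ref{aconv} proves necessity. Section \ref{appsa} evaluates the criterion in special cases, and Section \ref{appurn} verifies (A1) and (A2) for urns. Section \ref{note} lists what is not covered.

\subsection{Lemmas}\label{lemmas}

Extend $h$ continuously by constants outside $[-x_0,x_0]$, and extend $b$ and $T$ accordingly. Let $L\ge1$ be a Lipschitz constant of $b$. Then $0<h\le L$ and $|xh'(x)|\le2L$ a.e. Definition \ref{def} and (A2) show that $\Delta_n=Q_{n+1}-Q_n$ satisfies
\begin{equation}\label{inc}
\Delta_n=O(1/n),\qquad n\ex_n\Delta_n=b(Q_n)+O(r_n^{1+\theta}),\qquad n^2\ex_n\Delta_n^2=\sigma^2+O(r_n^\theta),
\end{equation}
with deterministic constants. (For $|Q_n|>x_0$ this is trivial.) The proofs use only \eqref{inc} and the boundedness of $Q_n$. After dividing $Q_n$ by $\sigma$ we may therefore \emph{assume $\sigma=1$ until Section \ref{appsa}}. We write $\ell=\ln2$, and $\zeta$ is a standard normal variable.

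If $\tilde\pr$ is admissible, let $\pr^{(m)}$ have density $\ex_m(d\tilde\pr/d\pr)$ with respect to $\pr$. By martingale convergence, $\pr^{(m)}\to\tilde\pr$ in total variation on $\fa_\infty$. Under $\pr^{(m)}$, conditional expectations given $\fa_n$, $n\ge m$, are those of $\pr$. Whenever we study the process after a time $m\to\infty$ we work under $\pr^{(m)}$. Then \eqref{inc} holds, and $\sup_{n\ge m}|Q_n|\to0$ in probability.

Let $\phi_t$ be the flow of $\dot x=b(x)$, so that $e^{-Lt}\le\phi_t(x)/x\le1$. The first two lemmas are standard; compare \cite{KY}.

\begin{lemma}\label{first}
Let $D_n=\max_{n\le m\le2n}|Q_m-\phi_{\ln(m/n)}(Q_n)|$. Then $D_n\le Cr_n^{1+\theta}+n^{-1/2}\Xi_n$, where $\ex_n\Xi_n^j\le C_j$ for every $j$. Hence for each $c>0$ there is $x_1>0$ such that
\begin{equation}\label{tail}
\pr_n(D_n>c\rho)\le C_{j,c}\,(\sqrt n\rho)^{-j}\quad\text{whenever}\quad \max(|Q_n|,n^{-1/2})\le\rho\le x_1 .
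\end{equation}
\end{lemma}

\begin{proof}
If $d_m$ is the deviation at time $m$, then $r_m\le r_n+|d_m|$, so $r_m^{1+\theta}\le C(r_n^{1+\theta}+|d_m|)$. The local errors of Euler's scheme for $\phi$ add up to $O(1/n)$. By Gronwall's inequality, $D_n$ is at most a constant times $r_n^{1+\theta}+\max_{m<2n}|\sum_{i=n}^m(\Delta_i-\ex_i\Delta_i)|$. Apply the inequalities of Burkholder and Markov.
\end{proof}

\begin{lemma}\label{diff}
Let $n\to\infty$ along a sequence and $0<c_n\to0$. Suppose that $1/(nc_n^2)\to\kappa_*<\infty$, that $b(c_ny)/c_n\to\tilde b(y)$ for all $y$, and that $Q_n/c_n\limd\xi_0$. Then $(Q_{\lfloor ne^t\rfloor}/c_n)_{t\ge0}$ converges in distribution, locally uniformly, to the solution of
\[ d\xi_t=\tilde b(\xi_t)\,dt+\sqrt{\kappa_*}\,e^{-t/2}\,d\mathsf B_t, \]
where the Brownian motion $\mathsf B$ is independent of $\xi_0$. The law of the process may depend on $n$, provided that \eqref{inc} holds from time $n$ on with fixed constants. In particular the lemma applies to conditional laws given $\fa_n$.
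\end{lemma}

\begin{proof}
By Lemma \ref{first} the rescaled process is bounded in probability on compact intervals, so the errors in \eqref{inc} are negligible. Its martingale part has jumps $O(1/(nc_n))=o(1)$, and its predictable variation tends in probability to $\kappa_*(1-e^{-t})$. Such martingales converge to the continuous Gaussian martingale with this variance \cite[Theorem 7.1.4]{EK}. The same holds conditionally on events in $\fa_n$ with probability bounded below, which gives the independence. The drifts are uniformly Lipschitz, so Gronwall's inequality finishes the proof.
\end{proof}

The function $\sqrt n\,e^{-T(x)/2}$ is constant along trajectories without noise. We need to know how noise changes its mean, to second order, although $b$ is only Lipschitz. The change is cancelled by the last factor in
\[ \mu(n,x)=\sqrt n\,e^{-T(x)/2}\exp\Big\{\frac1{8nb(x)^2}\Big\},\qquad x\neq0 . \]
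The proof uses a perturbed test function, a general device for which see \cite{KY}.

\begin{lemma}\label{second}
Let $c>0$ and $J=[2^{-L-1},2]$. Write $x=Q_n$, $z=\sqrt n|x|$ and $G=\{D_n\le2^{-L-2}|x|\}$. Suppose that $|x|$ is small enough, $z\ge1$, and $h(xy)\ge c$ for $y\in J$. Put
\[ \Theta=\Big(\frac{\mu(2n,Q_{2n})}{\mu(n,x)}-1\Big)\ind_G,\qquad v(n,x)=\int_0^\ell\frac{e^{-t}\,dt}{4n\,b(\phi_t(x))^2}. \]
Then, with constants independent of $n$ and $x$,
\[ \ex_n\Theta=O(z^{-3}+|x|^\theta),\quad \ex_n\Theta^2=v(n,x)+O(z^{-3}+|x|^\theta),\quad \ex_n|\Theta|^j\le C_j(z^{-1}+|x|^\theta)^j . \]
\end{lemma}

\begin{proof}
By symmetry let $x>0$. Put $\varepsilon=1/z$, $Y_m=Q_m/x$, $y_m=\phi_{\ln(m/n)}(x)/x$ and $D=D_n/x$. On $J$ define
\[ g(y)=-\frac{x}{2b(xy)},\qquad \nu(y)=\varepsilon^2e^{T(x)-T(xy)} . \]
Then $g\asymp1$, $g'=O(1)$ a.e., $\nu\asymp\varepsilon^2$, $\nu'=2g\nu$ and $\nu(y_m)=\nu_m:=1/(mx^2)$. Up to an additive constant,
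\begin{equation}\label{logmu}
\ln\mu(m,xy)=\tfrac12\ln m+\int_1^yg+\tfrac12\nu_mg(y)^2 .
\end{equation}

The last term is too rough for Taylor's formula, so we look for a smoother substitute. Let
\[ q=g+\nu g^3+d,\qquad d(y)=\int_y^2(g+\nu g^3)'(w)\exp\Big\{-\int_y^w\frac1{\nu g}\Big\}\,dw . \]
Then $d=O(\varepsilon^2)$ and $q'=d/(\nu g)=O(1)$, so that
\begin{equation}\label{qeq}
q-\nu gq'=g+\nu g^3 .
\end{equation}
Since $d'=q'-(g+\nu g^3)'=O(1)$, the function $q'$ has Lipschitz constant $O(\varepsilon^{-2})$. From $q-g=O(\varepsilon^2)$ and \eqref{qeq},
\[ q-g=\nu qq'+\nu gq^2+O(\varepsilon^4)=(\tfrac12\nu q^2)'+O(\varepsilon^4). \]
Put $H_m=\frac12\ln m+\int_1^{Y_m}q$. Integrating and comparing with \eqref{logmu} gives
\begin{equation}\label{thetaH}
\ln(1+\Theta)=H_{2n}-H_n+O(\varepsilon^4+\varepsilon^2D)\quad\text{on }G .
\end{equation}

Let $\tau$ be the first $m\geq n$ with $|Y_m-y_m|>2^{-L-2}$, or $2n$ if that is smaller. The steps of $Y$ are $O(\varepsilon^2x)$ and their squares are $O(\varepsilon^2/n)$. Hence $Y_m\in J$ for $m\le\tau$, and the remainder in the second order Taylor expansion of $H$ is $O(\varepsilon^2x/n)$. Also $1/n\le x^2$. For $m<\tau$, \eqref{inc} and \eqref{qeq} now give
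\begin{align*}
m\,\ex_m(H_{m+1}-H_m)&=\tfrac12-\frac{q(Y_m)}{2g(Y_m)}+\tfrac12\nu_mq'(Y_m)+O(x^\theta)\\
&=-\tfrac12\nu_mg(y_m)^2+O(\varepsilon^2D+x^\theta),\\
m\operatorname{Var}_m(H_{m+1}-H_m)&=\nu_mg(y_m)^2+O(\varepsilon^2D+\varepsilon^4+x^\theta).
\end{align*}
Moreover $\sum_{m=n}^{2n-1}\nu_mg(y_m)^2/m=v+O(1/n)$, where $v=v(n,x)=O(\varepsilon^2)$. By Lemma \ref{first}, $\ex_nD^j\le C_j(\varepsilon+x^\theta)^j$ and $\pr_n(G^c)\le C_j\varepsilon^j$. Summation and Burkholder's inequality show that $A=H_\tau-H_n$ satisfies
\[ \ex_nA=-\tfrac12v+O(\varepsilon^3+x^\theta),\quad \ex_nA^2=v+O(\varepsilon^3+x^\theta),\quad \ex_n|A|^j\le C_j(\varepsilon+x^\theta)^j . \]
By \eqref{thetaH} and the bound on $\pr_n(G^c)$, the same estimates hold for the bounded variable $\ln(1+\Theta)$. Expanding the exponential gives the lemma.
\end{proof}

The last lemma is a central limit theorem for an approximate martingale whose step size depends on its position. The drift near the origin is small compared with one step, but need not be small compared with the variance of a step. We must show that it does not favour one side. The comparison of occupation times used for this is in the spirit of the doubling property of Green functions \cite{Esc}.

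\begin{lemma}\label{array}
Consider a sequence of rows. Each consists of an adapted sequence $M_0,\dots,M_K$ and deterministic functions $S_k:[0,\infty)\to(0,\infty)$, $0\le k<K$. Put $s_k=S_k(0)$ and $t_k=S_k(1)$. Suppose that $M_0$ is tight and that the following hold along the rows, for some $\delta\to0$.
\begin{itemize}
\item[(a)] $S_k$ is constant on $[0,s_k]$, $S_k(w')/S_k(w)\le\max(w/w',w'/w)^\delta$, and $S_{k-1}\le(1+\delta)S_k$.
\item[(b)] $\max_kt_k\to0$ and $\sum_kt_k^2\to v\in(0,\infty)$.
\item[(c)] Write $\Delta=M_{k+1}-M_k$ and $S=S_k(|M_k|)$. For each $B$, uniformly in $k$ and on $\{|M_k|\le B\}$,
\[ \ex_k\Delta=o(1)\,S\,(1+|M_k|/S)^{-7/4},\qquad \ex_k\Delta^2=(1+o(1))S^2,\qquad \ex_k\Delta^4=O(S^4). \]
\item[(d)] For each $B$ there is $c>0$ such that, in all late rows, $\ex_k|M_{k+1}|\ge|M_k|+cs_k$ on $\{|M_k|\le Bs_k\}$.
\end{itemize}
Then $M_K-M_0\limd\nor(0,v)$.
\end{lemma}

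\begin{proof}
Fix $B>1$ and let $\tau=K\wedge\min\{k:|M_k|>B\}$. We consider late rows only, and constants may depend on $B$. By (a) and (b),
\begin{equation}\label{st}
t_k^{1/(1-\delta)}\le s_k\le t_k^{1/(1+\delta)},\qquad S_k(w)\le\min(w\vee s_k,\ t_k^{5/6})\quad(w\le B).
\end{equation}
Hence $\ex\sum_{k<\tau}|\Delta|^3\to0$, and so $\ex[|M_\tau|^3;\tau>0]\le C$. By (a) and (c),
\begin{equation}\label{Sigma}
\ex\sum_{k<\tau}|\ex_k\Delta|\le o(1)\,\Sigma,\qquad\text{where}\quad \Sigma=\ex\sum_{k<\tau}s_k(1+|M_k|/s_k)^{-3/2}.
\end{equation}
The first three steps show that $\Sigma$ is bounded.

\smallskip\noindent\emph{A test function.}
Let $\psi(y)=(1+y^2)^{-3/4}$ and $\mathcal A\Pi=\Pi''+y\Pi'+\frac54\Pi$. We have $\mathcal A\psi/\psi\to-1/4$ at infinity, and $\mathcal Ae^{-y^2/2}=\frac14e^{-y^2/2}$. So for large $A$ the function $\Pi_0=\psi-Ae^{-y^2/2}$ has $\mathcal A\Pi_0\le-\psi/5$ and $\Pi_0''(0)>0$.

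Take a smooth even $\omega$ with values in $[0,1]$ which vanishes near $0$, equals $1$ for $|y|\ge\epsilon$, and has $|y\omega'|\le\epsilon$. Define $\Pi$ by $\Pi'=\omega\Pi_0'$ and $\Pi=\Pi_0$ for $|y|\ge\epsilon$. On $[-\epsilon,\epsilon]$ we have $\mathcal A\Pi\le\mathcal A\Pi_0(0)+O(\epsilon)$. Thus, for small $\epsilon$, $\Pi$ is constant on some $[-y_0,y_0]$ with $0<y_0<1$, and
\begin{equation}\label{Pi}
\mathcal A\Pi\le-\psi/6,\qquad |\Pi^{(j)}|\le C(1+|y|)^{-j}\psi\quad(0\le j\le3),\qquad \Pi\ge\psi/2-C\ind_{[-C,C]} .
\end{equation}

\smallskip\noindent\emph{A supermartingale.}
Fix $k<K$ and a large constant $R$. Define backwards
\[ d_k=Rs_k,\qquad d_i^2=d_{i+1}^2+S_i(d_{i+1})^2,\qquad \rho_i=S_i(d_{i+1})/d_{i+1}\qquad(0\le i<k). \]
By (a), $\rho_{k-1}\le2/R$ and $\rho_{i-1}\le(1+\delta)\rho_i(1+\rho_i^2)^{(\delta-1)/2}$. The last expression increases with $\rho_i$, and for small $\delta$ it is below $2/R$ at $\rho_i=2/R$. So $\rho_i\le2/R$ for all $i$.

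We claim that $E_i=d_i^{-5/4}\Pi(M_i/d_i)$, $i\le k$, is a supermartingale until time $\tau$. Write $d=d_{i+1}$, $\rho=\rho_i$, $y=M_i/d$, $\eta=(M_{i+1}-M_i)/d$ and $\tilde\rho=S_i(|M_i|)/d$. Taylor's formula and \eqref{Pi} give
\begin{align*}
d^{5/4}E_i&=\Pi(y)-\tfrac12\rho^2\big(\tfrac54\Pi(y)+y\Pi'(y)\big)+O(\rho^4\psi(y)),\\
d^{5/4}E_{i+1}&=\Pi(y)+\Pi'(y)\eta+\tfrac12\Pi''(y)\eta^2+O\big(|\eta|^3(1+|y|)^{-3}\big).
\end{align*}
(When $|\eta|>(1+|y|)/2$, the second line follows by bounding each term separately.)

If $|y|\ge y_0$, then $|\ln(\tilde\rho/\rho)|\le\delta|\ln|y||$. By (c), $\ex_i\eta=o(1)\tilde\rho^2/|y|$, $\ex_i\eta^2=(1+o(1))\tilde\rho^2$ and $\ex_i|\eta|^3\le C\tilde\rho^3$.

If $|y|<y_0$, then $\Pi'(y)=\Pi''(y)=0$. Since $\rho<1$ we have $s_i<d$, and (a) gives $\rho\le(s_i/d)^{1-\delta}$ and $\tilde\rho\le\rho(d/s_i)^\delta\le\rho^{5/6}$. So $\ex_i|\eta|^3\le C\rho^{5/2}$.

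In both cases
\[ d^{5/4}(\ex_iE_{i+1}-E_i)\le\tfrac12\rho^2\big[\mathcal A\Pi(y)+(o(1)+CR^{-1/2})\psi(y)\big], \]
with $C$ independent of $R$. We fix $R$ so large that this is negative in late rows, which proves the claim.

\smallskip\noindent\emph{The drift.}
If $\tau\le k$, then $|E_\tau|\le C|M_\tau|^{-5/4}\le C$. Optional stopping therefore gives
\[ \ex[\Pi(M_k/(Rs_k));\tau>k]\le Cs_k^{5/4}(1+d_0^{-5/4}). \]
Let $v_k=\sum_{i\le k}t_i^2$. If $d_0\le1$, then $d_i^{3/2}-d_{i+1}^{3/2}\ge\frac12d_{i+1}^{-1/2}S_i(d_{i+1})^2\ge\frac12t_i^2$ and $d_k^{3/2}\ge t_k^2$, so $d_0^{3/2}\ge v_k/2$. In every case, then, $1+d_0^{-5/4}\le Cv_k^{-5/6}$. Since $s_k^{9/4}\le t_k^2$ by \eqref{st},
\[ \ex\sum_{k<\tau}s_k\Pi(M_k/(Rs_k))\le C\sum_kt_k^2v_k^{-5/6}\le C . \]
By \eqref{Pi} it follows that $\Sigma\le C+C\,\ex\sum_{k<\tau}s_k\ind\{|M_k|\le Cs_k\}$. The last sum is controlled as in Tanaka's formula. By (d) and Jensen's inequality,
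\[ \ex_k|M_{k+1}|-|M_k|\ge cs_k\ind\{|M_k|\le Cs_k\}-|\ex_k\Delta| . \]
Summing over $k<\tau$ and using \eqref{Sigma}, we get $\Sigma\le C+o(1)\Sigma$. As $\Sigma$ is finite, it is bounded, and $\ex\sum_{k<\tau}|\ex_k\Delta|\to0$.

\smallskip\noindent\emph{The variance.}
For $F(w)=|w|^{3/2}$ we have
\[ F(w+\Delta)-F(w)-F'(w)\Delta\ge\tfrac38\Delta^2(|w|+|\Delta|)^{-1/2}. \]
At $w=M_k$, by (c) and \eqref{st}, the right side has conditional mean at least $cS^2w_k^{-1/2}$, where $w_k=|M_k|\vee s_k$. Hence $\ex\sum_{k<\tau}S^2w_k^{-1/2}\le C$. Fix $\epsilon\in(0,1)$. If $|M_k|\le\epsilon$, then $w_k\le\epsilon$ and $S\ge t_kw_k^\delta$, so $S^2+t_k^2\le2\epsilon^{1/4}S^2w_k^{-1/2}$. If $\epsilon<|M_k|\le B$, then $S/t_k\to1$ uniformly. Letting $\epsilon\to0$ we obtain
\[ \ex\sum_{k<\tau}|\operatorname{Var}_k\Delta-t_k^2|\to0 . \]

Form the martingale with differences $\Delta-\ex_k\Delta$ for $k<\tau$, and independent $\nor(0,t_k^2)$ differences for $\tau\le k<K$. Its conditional variances add up to $v+o(1)$ in $L^1$, and its third absolute moments add up to $o(1)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, its final value tends in law to $\nor(0,v)$. By Doob's inequality,
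\[ \limsup\pr(\tau<K)\le\limsup\pr(|M_0|>B/2)+16v/B^2 . \]
Let $B\to\infty$.
\end{proof}

\section{A central limit theorem}\label{aclt}

Asymptotic normality in stochastic approximation goes back to Chung \cite{Chung}, Sacks \cite{Sacks} and Fabian \cite{Fab}, whose theorem is adapted in \cite{Ren}. Slopes $h\le1/2$ were studied by Major and R\'ev\'esz \cite{MR}. Zhang \cite{Zhang} covers all dimensions under a Lindeberg condition. He assumes that the drift is differentiable at $p$, with remainder $o(|x|^{1+\epsilon})$ in the critical case, and shows by example that differentiability alone does not suffice there. Kersting \cite{Ker} and Kaniovski and Pflug \cite{KP} obtain non-normal limits for certain nondifferentiable drifts.

For elephant random walks with non-uniform memory, Wang and Yang \cite{WY} recently described the possible critical normings, following work of Majumdar and Maulik cited there. The series test in Theorems \ref{clt} and \ref{conv} below appears in their Theorem 2.7. Their conditional means are linear in the past, so that an exact expansion in martingale differences is available. We know of no earlier characterization of the nonlinear drifts that give a normal limit.

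\begin{theorem}\label{clt}
Suppose that \eqref{R} holds, and define $a_n>0$ by $N(a_n)=n$. Then
\[ \frac{X_n-p}{a_n}\limd\nor(0,1) \]
under every admissible measure. Moreover $\sum_n(na_n)^{-2}=\infty$, and a.s.\ on $\Omega_p$ the sequence $X_n-p$ takes both signs infinitely often.
\end{theorem}

To motivate the norming, think of $V(x)$ as the variance that $\sqrt n\,e^{-T(Q_n)/2}$ has collected by the time the process lives on the scale $x$. The equation $ne^{-T(x)}=V(x)$ is $N(x)=n$.

\begin{proof}
The statement on signs follows from the limit theorem, by conditioning on the event that one sign occurs only finitely often. The rest of the proof has four parts. Put
\[ \kappa(x)=\frac1{x^2N(x)},\qquad \kappa_n=\kappa(a_n)=\frac1{na_n^2},\qquad Y_n=\frac{Q_n}{a_n}. \]

\smallskip\noindent\textbf{Part 1: consequences of \eqref{R}.}
Differentiation of \eqref{TVN} gives
\begin{equation}\label{der}
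-\frac{xN'}{N}=\frac{1+\kappa}h,\qquad -\frac{xV'}V=\frac\kappa h,\qquad \frac{d\kappa}{d\ln V}=2h-1-\kappa .
\end{equation}
As $N$ is monotone on each side of $0$, $\kappa(\lambda x)/\kappa(x)\to1$ locally uniformly in $\lambda\ne0$. For $\lambda>1$ the mean value theorem gives a point $y$ between $x$ and $\lambda x$ with $(1+\kappa(y))/h(y)\to2$. Since $h\le L$, $\kappa$ is bounded near $0$. Since $|h(y)-h(x)|\le2L\ln\lambda$, letting $\lambda\downarrow1$ gives
\begin{equation}\label{hk}
2h(x)-1-\kappa(x)\to0\qquad(x\to0).
\end{equation}
Consequently $x\kappa'/\kappa\to0$, and
\begin{equation}\label{slow}
h(\lambda x)-h(x)\to0\quad(x\to0),\ \text{locally uniformly in }\lambda\ne0 .
\end{equation}
By \eqref{der}, and because $\kappa(-x)\sim\kappa(x)$, $V$ tends to infinity on both sides. As $d\ln V=\frac\kappa{1+\kappa}\,d\ln N$, it follows that $\sum(na_n)^{-2}=\sum\kappa_n/n=\infty$. Finally, $a_n$ varies regularly with index $-1/2$.

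\smallskip\noindent\textbf{Part 2: tightness.}
Let $\chi(x)=x\sqrt{\kappa(x)}$, $\chi(0)=0$, and $Z_n=\sqrt n\,\chi(Q_n)$. For small $x\ne0$,
\[ b\chi'=-\tfrac12(1+\kappa)\chi,\qquad |\chi'|\le C\sqrt\kappa,\qquad |\chi''|\le C\sqrt\kappa/|x|\ \text{ a.e.} \]
Let $n$ be large and $x=Q_n$ small. Then $|Z_{n+1}-Z_n|\le Cn^{-1/2}$. If $|Z_n|\ge1/2$, then $r_n\asymp|x|$, and \eqref{inc} gives
\[ \ex_n(Z_{n+1}-Z_n)=\frac{Z_n}n\Big(-\frac{\kappa(x)}2+O(|x|^\theta)\Big)+O\Big(\frac{\kappa(x)}n\Big),\qquad (Z_{n+1}-Z_n)^2\le\frac{C\kappa(x)}n . \]
Slow variation gives $|x|^\theta=o(\kappa(x))$, and also $C^{-1}|Z_n|^{-1/2}\le\kappa(x)/\kappa_n\le C|Z_n|^{1/2}$ when $|Z_n|\ge1/2$.

Take a smooth $F\ge0$ which vanishes on $[-1,1]$ and equals $e^{|w|}$ for $|w|\ge2$. For $|Z_n|\ge3$ the conditional mean increment of $F(Z_n)$ is at most $\kappa(x)F(Z_n)(C-|Z_n|/4)/n$. For bounded $Z_n$ it is $O(\kappa_n/n)$. So there is $x_1>0$ such that, for large $n$,
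\[ \ex_nF(Z_{n+1})\le(1-\kappa_n/n)F(Z_n)+C\kappa_n/n\quad\text{on }\{|Q_n|\le x_1\}. \]
Since $\sum\kappa_n/n=\infty$, iteration gives
\[ \limsup_n\ex^{(m)}\Big[F(Z_n);\max_{m\le j\le n}|Q_j|\le x_1\Big]\le C \]
for every large $m$. Letting $m\to\infty$ shows that $Z_n$, and hence $Y_n$, is tight under every admissible measure.

\smallskip\noindent\textbf{Part 3: subsequences with $\kappa_n$ bounded below.}
It suffices to prove the limit theorem along subsequences with $\kappa_n\to\kappa_*\in[0,\infty)$. Let $m\le n$ and $n/m\to e^t$. Then $\kappa_m\to\kappa_*$ and $a_n/a_m\to e^{-t/2}$. Apply Lemma \ref{diff} at time $m$ with $c_m=a_m$, along subsequences where $Y_m$ converges in law. By \eqref{hk}, $\tilde b(y)=-\frac12(1+\kappa_*)y$, and therefore
\begin{equation}\label{OU}
Y_n-e^{-\kappa_*t/2}\,Y_m\limd\nor(0,1-e^{-\kappa_*t}).
\end{equation}
If $\kappa_*>0$, we let $t\to\infty$ and conclude by tightness. If $\kappa_*=0$, \eqref{OU} allows us to replace $n$ by the largest power of $2$ not exceeding it.

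\smallskip\noindent\textbf{Part 4: powers of $2$ with $\kappa_n\to0$.}
Fix $\Lambda>1$, and let $m$ be the largest power of $2$ with $V(a_m)\le V(a_n)/\Lambda$. Then $m\to\infty$ and $V(a_n)/V(a_m)$ is bounded. By \eqref{hk} and the last formula in \eqref{der}, $\kappa\to0$ uniformly on $[a_n,a_m]$. Hence $V(a_{2m})/V(a_m)\to1$, and $V(a_n)/V(a_m)\to\Lambda$.

Put $x_-=a_n\sqrt{\kappa_n}=n^{-1/2}$, $x_+=a_m/\sqrt{\kappa_m}\to0$ and $I=\{x:x_-\le|x|\le x_+\}$. As $|x\kappa'/\kappa|\le1$, we have $\kappa(y)\le\kappa_na_n/y$ on $[x_-,a_n]$ and $\kappa(y)\le\kappa_my/a_m$ on $[a_m,x_+]$. So $\kappa\to0$ and $h\to1/2$ uniformly on $I$, and $\int_{x_-}^{x_+}\kappa(y)\,dy/y$ is bounded. On $I$ define
\[ s(x)=\frac{e^{-T(x)/2}}{|x|\sqrt{V(a_m\sgn x)}}=\Big(\frac{\kappa(x)V(x)}{V(a_m\sgn x)}\Big)^{1/2}, \]
and extend $s$ continuously by constants on each open half-line. On $I$ we have $xs'/s=1/(2h)-1$. Together with \eqref{der} and the bound on $\int\kappa\,dy/y$, this gives
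\begin{equation}\label{sprop}
xs'(x)/s(x)\to0\quad\text{and}\quad s(-x)/s(x)\to1,\qquad\text{uniformly in }x\ne0 .
\end{equation}

Let $n_k=2^km$ for $0\le k\le K$, where $n_K=n$, and let $z_k=\sqrt{n_k}\,Q_{n_k}$. For a large parameter $H$ set
\[ M_k=z_k\,s(Q_{n_k})\exp\Big\{\frac1{8\max(n_kb(Q_{n_k})^2,H^2)}\Big\}, \]
with $M_k=0$ if $z_k=0$. Let $S_k(w)=\sqrt\ell\,s(x\vee n_k^{-1/2})$, where $x\ge0$ solves $\sqrt{n_k}\,xs(x)=w$. We check the hypotheses of Lemma \ref{array}, with $\ex_k$ now denoting conditioning on $\fa_{n_k}$.

Condition (a) follows from \eqref{sprop}. Next, $\sqrt{n_k}\,a_{n_k}s(a_{n_k})=(V(a_{n_k})/V(a_m))^{1/2}\asymp1$. So, uniformly in $k$,
\[ t_k^2\sim\ell\,s(a_{n_k})^2=\ell\kappa_{n_k}\frac{V(a_{n_k})}{V(a_m)}\sim\frac{V(a_{n_{k+1}})-V(a_{n_k})}{V(a_m)} . \]
This gives (b) with $v=\Lambda-1$. For (c), first keep $H$ fixed, and note that $1+|M_k|/S\asymp1+|z_k|$. The constants below do not depend on $H$.

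Suppose that $|z_k|\le8H$. Then $S\sim s_k$. Apply Lemma \ref{diff} conditionally on $\fa_{n_k}$, with scale $n_k^{-1/2}\in I$, so that $\tilde b(y)=-y/2$. If $z_k\to z$, then $z_{k+1}\limd z+\sqrt\ell\,\zeta$. By \eqref{sprop},
\begin{equation}\label{near}
\frac{(M_k,M_{k+1})}{s(n_k^{-1/2})}\limd\big(\lambda_H(z),\lambda_H(z+\sqrt\ell\,\zeta)\big),\qquad \lambda_H(z)=z\,e^{1/\max(2z^2,8H^2)},
\end{equation}
and by Lemma \ref{first} all moments converge. As $|\lambda_H'-1|\le CH^{-2}$, we get, uniformly,
\[ |\ex_k\Delta|\le(CH^{-2}+o(1))S,\qquad \ex_k\Delta^2=(1+O(H^{-2})+o(1))S^2,\qquad \ex_k\Delta^4\le CS^4 . \]

Suppose instead that $|z_k|>8H$ and $|M_k|\le B$, and write $x=Q_{n_k}$. Since $\sqrt m\,a_ms(a_m)=1$, \eqref{sprop} gives $|x|\le Ca_m$. Hence $xJ\subset I$. On the event $G$ of Lemma \ref{second} we have $|z_{k+1}|\ge|z_k|/2$. The cutoff $H$ is then inactive in both $M_k$ and $M_{k+1}$, so $\Delta=M_k\Theta$ on $G$. On $G^c$ we use $|M_{k+1}|\le C|M_k|(1+|Q_{n_{k+1}}/x|^2)$. By Lemma \ref{first}, this event contributes $O(|M_k|^j|z_k|^{-4})$ to the $j$th moment of $\Delta$.

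Further, $|z_k|\le B/s(x)\le C\kappa(x)^{-1/2}$, so slow variation gives $|x|^\theta\le|z_k|^{-3}$ in late rows. Finally $v(n_k,x)\sim\ell/z_k^2$ and $S\sim\sqrt\ell\,s(x)$. Lemma \ref{second} now yields
\[ |\ex_k\Delta|\le CS/z_k^2,\qquad \ex_k\Delta^2=(1+O(H^{-1})+o(1))S^2,\qquad \ex_k\Delta^4\le CS^4 . \]

The two cases give (c) with $O(H^{-1/4})+o(1)$ in place of $o(1)$. So (c) holds if $H\to\infty$ slowly enough along the rows. Then (d) holds as well. Indeed, $|M_k|\le Bs_k$ keeps $z_k$ bounded, \eqref{near} holds with the identity in place of $\lambda_H$, and $\ex|z+\sqrt\ell\,\zeta|-|z|$ is continuous and positive.

By tightness and \eqref{sprop}, $M_0-Y_m\to0$ and $M_K-\sqrt\Lambda\,Y_n\to0$ in probability. Lemma \ref{array} therefore gives
\[ Y_n-\Lambda^{-1/2}Y_m\limd\nor(0,1-1/\Lambda). \]
Let $\Lambda\to\infty$ and use tightness once more.
\end{proof}

\section{A converse theorem}\label{aconv}

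The next theorem assumes only that the one dimensional distributions converge. Nothing is required of the norming.

\begin{theorem}\label{conv}
Suppose that $(X_n-p)/a_n\limd\nor(0,1)$ under some admissible $\tilde\pr$, for some constants $a_n>0$.
\begin{itemize}
\item[(i)] If $\sum_n(na_n)^{-2}=\infty$, then \eqref{R} holds and $N(a_n)\sim n$.
\item[(ii)] If $\sum_n(na_n)^{-2}<\infty$, then $V$ is bounded, $\lim_{x\to0}h(x)$ exists and is at most $1/2$, and $\tilde\pr$-a.s.\ $X_n-p$ has constant sign from some time on.
\end{itemize}
\end{theorem}

In case (ii) the convergence is not mixing, as one sees by conditioning on the final sign. So Theorems \ref{clt} and \ref{conv} give the statement in Section \ref{intro}.

\begin{proof}
Put $Y_n=Q_n/a_n$ and $\kappa_n=1/(na_n^2)$, and note that $a_n\to0$. Part 1 treats bounded intervals of $\ln n$. Part 2 treats long intervals on which $\kappa_n$ is small. Part 3 proves (ii), and Parts 4 and 5 prove (i).

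\smallskip\noindent\textbf{Part 1: short intervals.}
The sequence $\kappa_n$ is bounded. Otherwise $\sqrt n\,Q_n\to0$ in probability along a subsequence. With $m=\lceil n/2\rceil$ we have $|Q_n|\ge2^{-L}|Q_m|-D_m$, so $\sqrt m\,Q_m$ is tight by Lemma \ref{first}. The functions $b(c\,\cdot)/c$ are uniformly Lipschitz. Hence Lemma \ref{diff} applies along a further subsequence, with $\kappa_*=1$, and $\sqrt m\,Q_n\limd\xi_\ell$. By Girsanov's theorem $\xi_\ell$ has no atoms, a contradiction.

Take any subsequence along which $\kappa_n\to\kappa_*$ and $b(a_n\,\cdot)/a_n\to\tilde b$. If $n'\ge n$ and $n'/n\to e^t$, then $Q_{n'}/a_n\limd\xi_t$ by Lemma \ref{diff}, and $\xi_t$ is not a.s.\ zero. By convergence of types, $a_{n'}/a_n\to\alpha_t\in(0,\infty)$ and $\xi_t$ has law $\nor(0,\alpha_t^2)$. By It\^o's formula, $\alpha_t^2=\ex\xi_t^2$ is continuously differentiable.

Let $F$ be smooth with $F'$ compactly supported. Differentiate $\ex F(\xi_t)$ at $t=0$, once by It\^o's formula and once using the normal law. This gives
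\[ \ex[\tilde b(\zeta)F'(\zeta)]=\tfrac12\big((\alpha^2)'(0)-\kappa_*\big)\ex F''(\zeta)=\tfrac12\big((\alpha^2)'(0)-\kappa_*\big)\ex[\zeta F'(\zeta)] . \]
So $\tilde b$ is linear, namely $\tilde b(y)=-h_*y$ with $h_*=\lim h(a_n)$. It follows that $(\alpha^2)'=-2h_*\alpha^2+\kappa_*e^{-t}$. In terms of $\mathcal K_t=\lim\kappa_{n'}=\kappa_*e^{-t}/\alpha_t^2$, this reads
\begin{equation}\label{logistic}
(\ln\alpha^2)'=\mathcal K-2h_*,\qquad \mathcal K'=\mathcal K\,(2h_*-1-\mathcal K).
\end{equation}

Every subsequence has a further subsequence as above. Hence $a_{n+1}/a_n\to1$, and the linearity of all limits $\tilde b$ gives \eqref{slow}. Write $\bar a_k=a_{2^k}$, $\bar\kappa_k=\kappa_{2^k}$, $\bar h_k=h(\bar a_k)$ and $\bar Y_k=Y_{2^k}$. By \eqref{logistic} and \eqref{slow}, $\bar h_{k+1}-\bar h_k\to0$ and
\begin{equation}\label{rec}
\ln\frac{\bar a_{k+1}}{\bar a_k}=-\ell\bar h_k+O(\bar\kappa_k)+o(1),\qquad
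\ln\frac{\bar\kappa_{k+1}}{\bar\kappa_k}=\ell(2\bar h_k-1)+O(\bar\kappa_k)+o(1).
\end{equation}
Also $\kappa_n\asymp\bar\kappa_k$ for $2^k\le n\le2^{k+1}$, so the series in the theorem converges if and only if $\sum\bar\kappa_k$ does.

\smallskip\noindent\textbf{Part 2: long intervals.}
Let $\beta_k=2^{k/2}e^{-T(\bar a_k)/2}$. Consider windows $[k_0,k_1]$ with $k_0\to\infty$, on which $\max\bar\kappa_k\to0$ and $\bar h_k\ge c>0$, and such that $\ell\sum_{k_0\le k<k_1}\bar\kappa_k\to t<\infty$. We claim:
\begin{itemize}
\item[(A)] If $t=0$, then $\beta_{k_1}/\beta_{k_0}\to1$ and $\bar h_{k_1}-\bar h_{k_0}\to0$.
\item[(B)] If $\bar h_k\to1/2$ uniformly on the windows, then $\beta_{k_1}^2/\beta_{k_0}^2\to e^t$.
\end{itemize}
By symmetry the same then holds with $T(-\bar a_k)$ in the definition of $\beta_k$.

By \eqref{slow} and \eqref{rec}, $\beta_{k+1}/\beta_k\to1$ uniformly on the windows. We may end each window at the first $k$ with $\beta_k/\beta_{k_0}\notin[\frac12,2e^t]$. Indeed, the claim for the shortened windows, along subsequences, shows that eventually no shortening occurs. So assume $\beta_k\asymp\beta_{k_0}$.

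With $x=Q_{2^k}$, put $W_k=0$ if $x\le0$, and otherwise
\[ W_k=\beta_{k_0}^{-1}\,2^{k/2}e^{-T(x)/2}\exp\min\Big\{1,\frac1{8\cdot2^kb(x)^2}\Big\}. \]
By \eqref{slow}, uniformly on the window and for $\bar Y_k$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{WY}
W_k=(1+o(1))\,\frac{\beta_k}{\beta_{k_0}}\,\bar Y_k^{1/(2\bar h_k)} .
\end{equation}

Let $F$ be smooth, with $F'$ compactly supported in $(0,\infty)$. Since $-xT'(x)\ge1/L$, there is $A$ such that $W_k$ lies below the support of $F'$ when $\bar Y_k\le1/A$, and above it when $\bar Y_k\ge A$. Take $A'$ much larger than $A$, and suppose that $|x|\le x_1$, with $x_1$ small. If $\bar Y_k\notin[1/A',A']$, then \eqref{tail} with $\rho=\max(|x|,\bar a_k/A')$ shows that $F(W_{k+1})=F(W_k)$, except with conditional probability $O(\bar\kappa_k^2)$. If $\bar Y_k\in[1/A',A']$, then Lemma \ref{second} applies with $z\asymp\bar\kappa_k^{-1/2}$. In both cases
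\begin{equation}\label{heat}
\ex[F(W_{k+1})\,|\,\fa_{2^k}]-F(W_k)=\tfrac12F''(W_k)W_k^2\,v(2^k,x)+O(\bar\kappa_k^{3/2}+\bar a_k^\theta).
\end{equation}
The first term on the right, read as $0$ off the support of $F''$, is $O(\bar\kappa_k)$. The errors add up to $o(1)$ over the window, since $\bar a_k$ decays geometrically there by \eqref{rec}. We sum \eqref{heat} and take expectations, stopping when $|Q_{2^k}|>x_1$. This stop has probability $o(1)$, so it changes the result by $o(1)$.

In case (A) we get $\ex F(W_{k_1})-\ex F(W_{k_0})\to0$ for every such $F$. Let $(\beta,h',h'')$ be a limit point of $(\beta_{k_1}/\beta_{k_0},\bar h_{k_1},\bar h_{k_0})$. By \eqref{WY}, $\beta(\zeta^+)^{1/(2h')}$ and $(\zeta^+)^{1/(2h'')}$ have the same law. Comparing quantiles gives $\beta=1$ and $h'=h''$.

In case (B) put $u_k=\beta_k^2/\beta_{k_0}^2$. On the support of $F''$ we have $v(2^k,x)\sim\ell\bar\kappa_k/\bar Y_k^2$ and $W_k^2\sim u_k\bar Y_k^2$. Choose $F$ nondecreasing and nonconstant, and let $\Phi(u)=\ex F(\sqrt u\,\zeta^+)$. Then $\Phi'(u)=\frac12\ex F''(\sqrt u\,\zeta^+)$ and $\Phi'>0$. Uniformly on the window,
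\[ \Phi(u_k)=\Phi(1)+\sum_{k_0\le i<k}\ell\bar\kappa_i\,u_i\Phi'(u_i)+o(1). \]
This is an approximate Euler scheme for $\frac d{dt}\Phi(u)=u\Phi'(u)$, whose solution is $u=e^t$. The right side of this equation is a locally Lipschitz function of $\Phi(u)$, so Gronwall's inequality gives (B).

\smallskip\noindent\textbf{Part 3: the case $\sum\bar\kappa_k<\infty$.}
Suppose first that $\bar h_k$ has a limit point $h_*>0$. Let $0<\epsilon<h_*/2$. Start windows at indices where $\bar h_k\to h_*$, and end them when first $|\bar h_k-h_*|>\epsilon$. By (A), late windows cannot end. So $\bar h_k\to h_*$, and $h(x)\to h_*$ by \eqref{slow}. By \eqref{rec}, $h_*\le1/2$. By (A) again, $\beta_k$ has a positive finite limit. Since $V(\bar a_{k+1})-V(\bar a_k)=O(\beta_k^2\bar\kappa_k)$, and likewise on the negative side, $V$ is bounded.

Now keep $k_0$ fixed. By \eqref{heat}, the bounded sequence $F(W_k)$ has absolutely summable conditional mean increments on $\Omega_p$, so it converges a.s.\ there. Using countably many $F$, we see that $W_k$ converges $\tilde\pr$-a.s.\ in $[0,\infty]$. By \eqref{WY} the limit is positive with probability $1/2$, and in that case $\liminf\bar Y_k>0$. Symmetrically, $\limsup\bar Y_k<0$ with probability $1/2$. By \eqref{tail}, a change of sign in $[2^k,2^{k+1}]$ has conditional probability $O(\bar\kappa_k/\bar Y_k^2)$. The conditional Borel--Cantelli lemma gives (ii).

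Suppose next that $\bar h_k\to0$. Then $h(x)\to0$, so $V$ is bounded by \eqref{TVN}. Let $Q_n$ be small and $z=\sqrt n|Q_n|\ge1$. By \eqref{tail}, except with conditional probability $Cz^{-2}$, the sign is constant on $[n,2n]$ and $\sqrt{2n}|Q_{2n}|\ge1.2\,z$. By iteration, the probability of a later change of sign before the process leaves a fixed neighbourhood of $0$ is $O(z^{-2})$. Since $\kappa_n\to0$, we have $z\to\infty$ in probability, and (ii) follows.

\smallskip\noindent\textbf{Part 4: the slope when $\sum\bar\kappa_k=\infty$.}
We show that
\begin{equation}\label{balance}
2\bar h_k-1-\bar\kappa_k\to0 .
\end{equation}
First we rule out a subsequence with $\bar\kappa_k\to0$ and $\bar h_k\to h_*\ne1/2$. Let $\epsilon>0$ be small.

If $0<h_*<1/2$, let $k_1$ be the first index after $k$ with $|\bar h_{k_1}-h_*|>\epsilon$. By \eqref{rec}, $\bar\kappa$ decays geometrically on $[k,k_1]$. So $k_1<\infty$, as the series diverges, and the sum over the window tends to $0$. This contradicts (A).

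If $h_*=0$, the same decay shows that $\bar h$ later reaches $1/4$, with $\bar\kappa$ still tending to $0$. This is the previous case.

If $h_*>1/2$, we go backwards. Fix a large $i_0$. Let $k_0$ be the last index in $[i_0,k)$ with $|\bar h_{k_0}-h_*|>\epsilon$, or $i_0$ if there is none. By \eqref{rec} and backward induction, $\bar\kappa_i\le Ce^{-c(k-i)}\bar\kappa_k$ on $[k_0,k]$. Thus $\bar\kappa_{k_0}\to0$, which forces $k_0\to\infty$. Again (A) is contradicted.

It remains to rule out $\bar\kappa_k\to\kappa_*>0$ and $\bar h_k\to h_*$ with $\kappa_*\ne2h_*-1$. Apply Part 1 at the times $2^{k-j}$, for each fixed $j$. It shows that the solution of the second equation in \eqref{logistic} with $\mathcal K_0=\kappa_*$ is bounded on $(-\infty,0]$, and that $\mathcal K_{-j\ell}=\lim\bar\kappa_{k-j}$. Boundedness forces $\kappa_*<2h_*-1$, and then $\mathcal K_t\to0$ as $t\to-\infty$. A diagonal subsequence has $\bar\kappa\to0$ and $\bar h\to h_*>1/2$, which we have excluded. This proves \eqref{balance}.

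\smallskip\noindent\textbf{Part 5: identification of $N$.}
By \eqref{balance} and \eqref{logistic}, $a_n\sim\bar a_k(2^k/n)^{1/2}$ uniformly for $2^k\le n\le2^{k+1}$. In particular $\bar\kappa_{k+1}/\bar\kappa_k\to1$. Put $\lambda_k=\bar\kappa_k/(1+\bar\kappa_k)$, so that $1/(2\bar h_k)=1-\lambda_k+o(1)$. For $x=\bar a_ke^{-u/2}$, uniformly for bounded $u\ge0$, \eqref{TVN} and \eqref{slow} give
\begin{equation}\label{TV}
T(x)-T(\bar a_k)=(1-\lambda_k)u+o(1),\qquad V(x)-V(\bar a_k)=(1+o(1))\,\beta_k^2\,(e^{\lambda_ku}-1).
\end{equation}
The first formula implies $\ln(\beta_{k+1}^2/\beta_k^2)=\ell\lambda_k+o(1)$.

Cut the integers into consecutive windows $[k_0,k_1]$ with $1\le\ell\sum_{k_0\le k<k_1}\lambda_k\le2$. The oscillation of $\bar\kappa$ over a window tends to $0$, because $\bar\kappa_{k+1}-\bar\kappa_k=o(\bar\kappa_k)$. So every subsequence of windows has a further subsequence along which either the lengths are bounded, or $\bar\kappa_k\to0$ and $\bar h_k\to1/2$ uniformly. Using the formula for $\beta_{k+1}/\beta_k$ in the first case and (B) in the second, we find, uniformly for $k_0\le k\le k_1$,
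\[ \beta_k^2=(1+o(1))\,\beta_{k_0}^2\exp\Big\{\ell\sum_{k_0\le i<k}\lambda_i\Big\}. \]
Summing the second formula in \eqref{TV} now gives $V(\bar a_k)-V(\bar a_{k_0})=\beta_k^2-\beta_{k_0}^2+o(\beta_{k_0}^2)$. Eventually $\beta^2$ at least doubles over each window, so $V(\bar a_k)\sim\beta_k^2\to\infty$. By \eqref{TV}, and the same argument on the negative side,
\[ N(\pm\bar a_ke^{-u/2})\sim2^ke^u\quad\text{uniformly for bounded }u\ge0 . \]
This gives \eqref{R} and $N(a_n)\sim n$.
\end{proof}

\subsection{Applications to stochastic approximation algorithms}\label{appsa}

We return to general $\sigma$, so that now $\kappa(x)=\sigma^2/(x^2N(x))$. Away from the critical slope the criterion simplifies, and no rates of convergence are needed. The following statement includes every drift that is differentiable at $p$ with $-\gamma f'(p)>1/2$.

\begin{theorem}\label{norate}
In place of (A1) and (A2), assume that $f(p)=0$, that $f(p+x)$ is a Lipschitz function plus $o(x)$, and that $n\gamma_{n+1}\to\gamma$ and $\ex_n[(n\gamma_{n+1}U_{n+1})^2]\to\sigma^2>0$ a.s.\ on $\Omega_p$. Suppose that $\liminf_{x\to0}h(x)>1/2$. Then $Q_n/a_n\limd\nor(0,1)$ for some $a_n$ if and only if \eqref{slow} holds. In that case the convergence is mixing, and
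\[ a_n^2\sim\frac{\sigma^2}{n\,(2h(n^{-1/2})-1)} . \]
\end{theorem}

\begin{proof}
Define $b$ from the Lipschitz part of $f$, which changes $h$ by $o(1)$. The last two errors in \eqref{inc} become $O(\epsilon_nr_n)$ and $O(\epsilon_n)$, where $\epsilon_n$ is adapted and bounded. By bounded convergence for conditional expectations, $\epsilon_n\to0$ a.s.\ on $\Omega_p$. The first bound of Lemma \ref{first} holds with $r_n\sup_{m\ge n}\epsilon_m$ in place of $r_n^{1+\theta}$, and so Lemma \ref{diff} holds under admissible measures. This is all that Part 1 of the proof of Theorem \ref{conv} uses. Hence \eqref{slow} is necessary.

Conversely, while $r_n+\epsilon_n$ is small,
\[ \ex_n[(n+1)Q_{n+1}^2]\le(1-c/n)\,nQ_n^2+C/n . \]
So $\sqrt n\,Q_n$ is tight, as in Part 2 of the proof of Theorem \ref{clt}. Part 3 of that proof then applies with the stated $a_n$, and every limit point $\kappa_*$ is positive.
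\end{proof}

Under (A1) and (A2) we can now say exactly when the two normings of \cite{Ren} are correct. In (i), only the necessity is new.

\begin{corr}\label{classical}
Let $v>0$.
\begin{itemize}
\item[(i)] $\sqrt n\,Q_n\limd\nor(0,v)$ if and only if $f$ is differentiable at $p$ and $-\gamma f'(p)=\frac12+\frac{\sigma^2}{2v}$.
\item[(ii)] $\sqrt{n/\ln n}\,Q_n\limd\nor(0,v)$ if and only if $h(x)\to1/2$ and, for both signs and all $\lambda>1$,
\[ \lim_{x\downarrow0}\int_{x^\lambda}^x\Big(2-\frac1{h(\pm y)}\Big)\frac{dy}y=\Big(\frac{\sigma^2}v-1\Big)\ln\lambda . \]
\end{itemize}
\end{corr}

\begin{proof}
For both normings $\sum(na_n)^{-2}=\infty$. In (i), Theorem \ref{conv} gives $\kappa(x)\to\sigma^2/v$, and \eqref{hk} gives the derivative. The converse is contained in Theorem \ref{norate}.

In (ii), put $u=\ln(1/|x|)$ and let a dot denote $d/du$. By Theorems \ref{clt} and \ref{conv}, the convergence is equivalent to $\kappa\sim\sigma^2/(2vu)$ on both sides; this relation makes $V$ unbounded by \eqref{der}. By \eqref{der} and \eqref{hk} it is equivalent to $h\to1/2$ together with $u\dot V/V\to\sigma^2/v$. Karamata's theorem and its converse \cite[Theorems 1.5.11 and 1.6.1]{BGT} say that $u\dot V/V\to\rho>0$ if and only if $\dot V$ varies regularly with index $\rho-1$. Since $\dot V=\sigma^2e^{2u-T}/h$, this is the stated condition.
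\end{proof}

In the examples, $u=\ln(1/|x|)$ and $x_0$ is small. All the drifts are Lipschitz.

\begin{example}
Let $h=1+\frac14\sin\ln u$. The drift has no one-sided derivative at $p$. Still $Q_n$ is asymptotically normal by Theorem \ref{norate}, and $na_n^2$ oscillates between $2\sigma^2/3$ and $2\sigma^2$.
\end{example}

\begin{example}\label{osc}
Let $h=\frac12+c\,u^{-1/2}\sin u$. The drift is continuously differentiable, with the critical slope at $p$. Here
\[ 2-1/h=4c\,u^{-1/2}\sin u-8c^2u^{-1}\sin^2u+O(u^{-3/2}), \]
so $\dot V\sim Cu^{-4c^2}$. Consequently
\begin{align*}
\sqrt{\frac n{\ln n}}\;Q_n&\limd\nor\Big(0,\frac{\sigma^2}{1-4c^2}\Big)&&\text{if }|c|<\tfrac12,\\
\sqrt{\frac n{\ln n\,\ln\ln n}}\;Q_n&\limd\nor(0,\sigma^2)&&\text{if }|c|=\tfrac12 .
\end{align*}
For $|c|>1/2$ there is no mixing normal limit. If $h$ has this form with $c\ne0$ for $x<0$, and equals $1/2$ for $x>0$, then no norming gives a normal limit at all.
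\end{example}

\begin{example}
Condition \eqref{slow} is not enough when $h$ touches $1/2$. Let $u_j=e^{j^2}$. Take an even $h$ with values in $[\frac12,1]$ and $\dot h\to0$, such that $h=1/2$ for $u\in[u_j/2,u_j]$ and $h=1$ at $u=u_j+j$, for large $j$. By \eqref{der}, $w=1/\kappa$ satisfies $\dot w=(1/h-2)w+1/h$. So $w(u_j)\ge u_j$ and $w(u_j+j)\ge e^{j^2-j}$, which violates \eqref{hk}. As $V$ is unbounded, no norming gives a normal limit.
\end{example}

\subsection{Applications to generalized P\'olya urns}\label{appurn}

Consider an urn with $t_n$ balls, of which a fraction $X_n$ are white. White is drawn with probability $\pi(X_n)$, where $\pi:[0,1]\to[0,1]$ is Lipschitz. A white draw adds $\mathsf a$ white and $\mathsf b$ black balls, and a black draw adds $\mathsf c$ white and $\mathsf d$ black balls. These numbers are nonnegative, and $\mathsf{ad}\ne\mathsf{bc}$. The case $\pi(x)=x$ is the urn of \cite{Ren}.

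Definition \ref{def} holds with $\gamma_n=1/t_n$, $\ex_nU_{n+1}=0$ and $\ex_nU_{n+1}^2=\mathcal E(X_n)$, where
\begin{align*}
f(x)&=\pi(x)[\mathsf a-(\mathsf a+\mathsf b)x]+(1-\pi(x))[\mathsf c-(\mathsf c+\mathsf d)x],\\
\mathcal E(x)&=\pi(x)(1-\pi(x))\,[\mathsf a-\mathsf c+(\mathsf c+\mathsf d-\mathsf a-\mathsf b)x]^2 .
\end{align*}
Put
\[ \Gamma(x)=\frac{(\mathsf d-\mathsf b)x+(\mathsf a-\mathsf c)(1-x)}{\mathsf{ad}-\mathsf{bc}} . \]
Each draw, of either colour, increases $t_n\Gamma(X_n)$ by exactly $1$. Hence $n\gamma_{n+1}=\Gamma(X_n)+O(1/n)$.

Let $p\in(0,1)$ be a zero at which $f$ changes sign as in (A1), with $\mathcal E(p)>0$ and $\pr(\Omega_p)>0$. Then (A2) holds with $\theta=1$, $\gamma=\Gamma(p)$ and $\sigma^2=\gamma^2\mathcal E(p)$. So Theorems \ref{clt} and \ref{conv} apply with no further hypothesis. For $\mathsf a=\mathsf d=1$ and $\mathsf b=\mathsf c=0$, which is the urn of Hill, Lane and Sudderth \cite{HLS}, we have $\gamma=1$ and $f(x)=\pi(x)-x$. Each of the examples above is therefore realized by an urn.

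\subsection{A note on the cases not covered}\label{note}

\begin{rem}
Theorem 1 of \cite{Ren} is stated for an abstract linear recursion, and assumes neither (A1) nor the rate in (A2). We have removed the rate, and relaxed (A1), only when $\liminf h>1/2$. At the critical slope some rate is unavoidable in a criterion on the drift alone, since by Example \ref{osc} a perturbation of order $o(x)$ can change the answer.
\end{rem}

\begin{rem}
Case (ii) of Theorem \ref{conv} is of the same kind as the almost sure limit theorem of \cite{Ren} for $\hat\gamma<1/2$, where the limit retains the early history of the process. We do not decide whether such a limit can happen to be exactly normal.
\end{rem}

\end{document}
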